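# Counting the Optimal DAGs Generated by Causal Orderings

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal ordering is optimal if no other ordering generates a DAG that represents strictly more independencies. We ask how many non-equivalent DAGs the optimal orderings of a single distribution on $n$ variables can generate. For independency models that obey the graphoid rules we determine the maximum exactly, together with all models that attain it. It is $m!\cdot 1\cdot 5\cdot 9\cdots(4m-3)$ for $n=2m$, and asymptotically $0.581\ldots\cdot n!/n^{1/4}$. We then construct positive distributions for which the number is at least $c\,n!/n^2$. So for positive distributions too, the maximum is $n!$ divided by a polynomial factor.

## 1 Introduction

Every ordering of the variables of a positive distribution generates a directed acyclic graph (DAG) that is a minimal I-map. Bouckaert [1] proposed to improve this DAG by swapping consecutive variables, using only swaps that lose no represented independency. He did not assume that the distribution has a perfect map, so the outcome may depend on the initial ordering. In his three-variable soccer example there are already three outcomes for six orderings. In this paper we ask how many outcomes there can be for $n$ variables.

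The models at which such a search can make no further progress are now called inclusion-optimal [4]. They include the models of all sparsest orderings [12]. Nielsen, Kočka and Peña [9] showed that there can be $2^{n/4}$ of them, using independent copies of a four-cycle. A larger number, $(n/2)!$, can be read off from the minimal triangulations of two cliques joined by a perfect matching. Gillispie and Perlman [6] computed, for $n\le 10$, the largest number of equivalence classes of DAGs that share one skeleton, and observed roughly factorial growth. We know of no earlier upper bound of smaller order than $n!$.

We show that the five rules of inference used in [1] allow at most

$$N(n)=n!\prod_{i=1}^{\lfloor n/2\rfloor}\frac{4i-3}{4i-2}\;\sim\;\frac{2^{1/4}\sqrt{\pi}}{\Gamma(1/4)}\cdot\frac{n!}{n^{1/4}}$$

optimal models, and that under these rules the bound is attained for every $n$. The first values are $1, 1, 3, 10, 50, 270, 1890, 14040$. The extremal model for $n=3$ is the soccer example. For larger $n$ the extremal models do not come from distributions, but we construct positive distributions with at least $c\,n!/n^2$ optimal models.

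Section 2 fixes the terminology. Section 3 derives the upper bound and section 4 describes the models that attain it. Sections 5 and 6 provide tools for building positive distributions, which section 7 combines into the lower bound.

## 2 Preliminaries

Let $U$ be a set of $n$ variables, each with finitely many values. For disjoint $X,Y,Z\subseteq U$, the statement $I(X,Z,Y)$ says that $X$ and $Y$ are independent given $Z$. A *graphoid* is a set $M$ of statements that contains the trivial ones, in which $X$ or $Y$ is empty, and is closed under the following rules.

- Symmetry: $I(X,Z,Y)\Rightarrow I(Y,Z,X)$.
- Decomposition: $I(X,Z,WY)\Rightarrow I(X,Z,Y)$.
- Weak union: $I(X,Z,WY)\Rightarrow I(X,ZW,Y)$.
- Contraction: $I(X,Z,Y)\wedge I(X,ZY,W)\Rightarrow I(X,Z,WY)$.
- Intersection: $I(X,ZW,Y)\wedge I(X,ZY,W)\Rightarrow I(X,Z,WY)$.

A distribution is *positive* if every combination of values has positive probability. The statements valid in a positive distribution form a graphoid [11].

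We call distinct $a,b\in T$ *linked in* $T$ if $I(a,T\setminus\{a,b\},b)\notin M$. Let $\theta=(v_1,\dots,v_n)$ be an ordering and $T_k=\{v_1,\dots,v_k\}$. The *boundary* of $v_k$ is the smallest $B\subseteq T_{k-1}$ with $I(v_k,B,T_{k-1}\setminus B)\in M$. The DAG $D_\theta$ has the boundaries as parent sets. By weak union and intersection, for $i<k$,

$$v_i\to v_k\text{ is an arc of }D_\theta\iff v_i\text{ and }v_k\text{ are linked in }T_k. \tag{1}$$

We write $M_D$ for the set of d-separation statements of a DAG $D$, and $M_\theta$ for $M_{D_\theta}$. The DAG $D$ is an *I-map* if $M_D\subseteq M$. An arc $a\to b$ is *covered* if the parents of $b$ are exactly $a$ and the parents of $a$. We use three known facts.

**(A)** $D_\theta$ is an I-map, and it is a subgraph of every I-map whose arcs respect $\theta$ [11].

**(B)** Two DAGs have the same model if and only if they have the same adjacencies and the same triples $a\to b\leftarrow c$ with $a,c$ non-adjacent [14]. Reversing a covered arc gives a DAG with the same model [2].

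**(C)** If $M_D\subseteq M_{D'}$, then $D'$ can be turned into $D$ through a sequence of DAGs in which each step reverses a covered arc or adds an arc [3, Theorem 4].

**Definition 2.1** *An ordering $\theta$ and its model $M_\theta$ are* optimal *if there is no $\theta'$ with $M_\theta\subsetneq M_{\theta'}$. The number of distinct optimal models is written $\mathrm{opt}(M)$.*

These are the orderings that are not reducible in the sense of [1]. By (A), the optimal models are also the maximal ones among the models of all DAG I-maps. A search that never loses a statement, if started at an optimal ordering, returns the model of that ordering. So every optimal model is a possible outcome.

In the soccer example of [1], two teams play separate semi-finals and a third variable records whether they meet afterwards. The nontrivial statements are $I(a,\emptyset,b)$, $I(a,\emptyset,c)$, $I(b,\emptyset,c)$ and their symmetric versions. Each ordering generates two arcs into its last variable and no other arc. Hence $\mathrm{opt}(M)=3$.

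**Lemma 2.1** *(i) If $D_\theta$ has the smallest number of arcs over all orderings, then $\theta$ is optimal.*

*(ii) If $D_\theta$ has no covered arc, then $\theta$ is optimal, and $M_{\theta'}=M_\theta$ implies $D_{\theta'}=D_\theta$.*

Proof: Suppose $M_\theta\subseteq M_{\theta'}$ and take the sequence from $D_{\theta'}$ to $D_\theta$ given by (C). All its DAGs are I-maps. In case (i) it contains no addition, so $M_{\theta'}=M_\theta$. In case (ii) its last step cannot be a reversal, because the reversed arc would be covered in $D_\theta$. By (A) the last step cannot be an addition either. So the sequence has no steps. □

## 3 The swap bound

Call a position $k\ge 2$ of $\theta$ *unrestricted* if the arc $v_{k-1}\to v_k$ is absent from $D_\theta$ or covered in it. Let $f(\theta)$ be the number of unrestricted positions. Position 2 is always unrestricted. The following is one direction of Lemma 3.3 of [1].

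**Lemma 3.1** *If position $k$ is unrestricted and $\theta'$ arises from $\theta$ by swapping $v_{k-1}$ and $v_k$, then $M_\theta\subseteq M_{\theta'}$.*

Proof: Reverse the arc $v_{k-1}\to v_k$ if it is present. The result has model $M_\theta$ and respects $\theta'$, so it contains $D_{\theta'}$ by (A). □

Orderings with many unrestricted positions must therefore share their optimal models with many other orderings. The next lemma makes this quantitative. It is an analogue for orderings of an inequality of Paturi, Pudlák and Zane [10] for subsets of the cube. The geometry of swaps is studied in [8].

**Lemma 3.2** $\ \mathrm{opt}(M)\le\sum_\theta 2^{-f(\theta)}$.

Proof: Fix an optimal model, and let $\mathcal C$ be the set of orderings that generate it. By Lemma 3.1 and optimality, $\mathcal C$ is closed under swaps at unrestricted positions.

Draw a member of $\mathcal C$ from back to front. At each position choose uniformly among the variables that keep the chosen suffix extendable to a member of $\mathcal C$. If position $k$ of $\theta\in\mathcal C$ is unrestricted, then after $v_{k+1},\dots,v_n$ have been chosen, both $v_k$ and $v_{k-1}$ are available. So $\theta$ is drawn with probability at most $2^{-f(\theta)}$. This gives $1\le\sum_{\theta\in\mathcal C}2^{-f(\theta)}$. Now add over the optimal models. □

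Call $v$ *full in* $T$ if it is linked in $T$ to all other members of $T$. If $v_k$ is not full in $T_k$, then $v_{k-1}$ may happen to be one of its non-parents. If $v_{k-1}$ and $v_k$ are both full in their prefixes, the arc between them is covered. Either way an unrestricted position arises, and the bound comes from the best compromise between the two. Put

$$q_k=1-\frac1{2(k-1)},\qquad \gamma_k=\prod_{2\le j\le k,\ j\text{ even}}q_j ,$$

so that $N(n)=n!\,\gamma_n$.

**Theorem 3.3** *Every graphoid $M$ on $n$ variables has $\mathrm{opt}(M)\le N(n)$.*

Proof: For an ordering $\sigma$ of a subset $T$, define its DAG by (1) and define $f(\sigma)$ accordingly. Let $V(T,v)$ be the mean of $2^{-f(\sigma)}$ over the orderings of $T$ that end in $v$. By Lemma 3.2 it suffices to prove $V(T,v)\le\gamma_k$, where $k=|T|$. For $k=1$ and $k=2$ there is equality. Let $k\ge3$ and use induction.

Whether the last position is unrestricted depends only on $T$, on $v$ and on the variable $u$ just before $v$. Let $w(u)=1/2$ if it is unrestricted and $w(u)=1$ otherwise. Then

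$$V(T,v)=\frac1{k-1}\sum_{u\in T\setminus v}w(u)\,V(T\setminus v,u). \tag{2}$$

If $v$ is not full in $T$, then $w(u)=1/2$ for at least one $u$, so

$$V(T,v)\le q_k\gamma_{k-1}. \tag{3}$$

We distinguish three cases.

- $k$ is odd. Then (2) gives $V(T,v)\le\gamma_{k-1}=\gamma_k$.
- $k$ is even and $v$ is not full. Then (3) gives $V(T,v)\le\gamma_k$.
- $k$ is even and $v$ is full. If $u$ is full in $T\setminus v$, then $u\to v$ is covered, so the term for $u$ in the sum is at most $\gamma_{k-1}/2$. Otherwise (3), applied to $T\setminus v$, bounds that term by $q_{k-1}\gamma_{k-2}=q_{k-1}\gamma_{k-1}$. Since $1/2<q_{k-1}<q_k$, we get $V(T,v)<q_k\gamma_{k-1}=\gamma_k$. □

With $m=\lfloor n/2\rfloor$ we have $\gamma_n=\Gamma(m+\frac14)\Gamma(\frac12)\big/\big(\Gamma(\frac14)\Gamma(m+\frac12)\big)$. This gives the asymptotic formula of section 1.

The intersection rule cannot be dropped. Let the variables be the values, at $n$ distinct points, of a uniformly random polynomial of degree less than $r=\lfloor n/2\rfloor$ over a finite field. Any $r$ of them are independent and determine the rest. So in any I-map, every node after the first $r$ of a consistent ordering needs at least $r$ parents. For a fixed ordering, any choice of exactly $r$ predecessors as parents for each such node gives an I-map. These $2^{\Omega(n^2)}$ DAGs have distinct models by (B), and their models are maximal by (C).

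## 4 The matching models

The proof of Theorem 3.3 suggests that variables should be full at odd positions and should miss exactly one parent at even positions.

**Definition 4.1** *For every nonempty $T\subseteq U$ of even size, choose a partition $\mu_T$ of $T$ into pairs. The resulting* matching model *consists of the trivial statements and the statements $I(a,T\setminus\{a,b\},b)$ with $\{a,b\}\in\mu_T$.*

The choices for different sets $T$ need not be related. For $n=3$ there is only one matching model, the soccer example.

**Theorem 4.1** *Every matching model is a graphoid with $\mathrm{opt}(M)=N(n)$, and all its DAGs $D_\theta$ have the same number of arcs. For $n\ge3$, no other graphoid has $\mathrm{opt}(M)=N(n)$.*

Proof: A matching model is symmetric. Its nontrivial statements have single variables on both sides, so decomposition and weak union yield nothing new. Two nontrivial premises of contraction would involve sets $T$ whose sizes differ by one. Two nontrivial premises of intersection would give a variable two partners in one $\mu_T$. Neither can occur, and with a trivial premise these rules yield nothing new. So the model is a graphoid.

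By (1), the variable $v_k$ has $k-1$ parents for odd $k$ and $k-2$ parents for even $k$. Hence all $D_\theta$ have equally many arcs. Every node has an even number of parents, so no arc is covered. By Lemma 2.1(ii), $\mathrm{opt}(M)$ is the number of distinct DAGs $D_\theta$.

The nodes with $2i-2$ parents are $v_{2i-1}$ and $v_{2i}$, so $D_\theta$ determines these unordered pairs. The two orders of such a pair give the same DAG exactly when the pair belongs to $\mu_{T_{2i}}$. Given $T_{2i}$, this leaves $2i(2i-1)-i=i(4i-3)$ choices for its last two variables. For odd $n$ there are also $n$ choices for $v_n$. The product of these numbers is $N(n)$.

Conversely, let $\mathrm{opt}(M)=N(n)$ and $n\ge3$. Call $(T,v)$ *tight* if $V(T,v)=\gamma_{|T|}$. Then every $(U,v)$ is tight. Consider a tight pair with $k=|T|\ge3$, and inspect the three cases in the proof of Theorem 3.3.

- If $k$ is odd, then $w(u)=1$ for all $u$. In particular $v$ is full in $T$.
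- If $k$ is even, the third case is excluded because it is strict. Equality in (3) then shows that exactly one variable is not linked to $v$ in $T$.

In both cases every $(T\setminus v,u)$ is tight, so all pairs are tight by downward induction. For $k=3$, the fullness of $v$ and $w(u)=1$ imply that $u$ is not full in $T\setminus v$. Thus the unlinked pairs partition every set of even size, and sets of odd size have no unlinked pairs.

Finally, a statement $I(X,Z,Y)$ with $a\in X$ and distinct $b,c\in Y$ would imply both $I(a,Z,b)$ and $I(a,Z\cup\{c\},b)$. One of these concerns a set of odd size. So $M$ has no such statement, and it is a matching model. □

By Lemma 2.1(i), $N(n)$ is therefore also the exact maximum number of non-equivalent sparsest DAGs of a graphoid.

To find distributions with many optimal models we have to look elsewhere. This follows from an entropy argument of the kind introduced by Studený [13].

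**Lemma 4.2** *For $n\ge4$, no matching model is the set of valid statements of a distribution.*

Proof: Let $T=\{a,b,c,d\}$ with $\mu_T=\{\{a,b\},\{c,d\}\}$, and write $J$ for conditional mutual information. Expanding in entropies gives

$$J(a;b|cd)+J(c;d|ab)+J(a;c)+J(b;d)=J(a;c|bd)+J(b;d|ac)+J(a;b)+J(c;d).$$

In a distribution with the given model the left side is zero. All terms are nonnegative, so $I(a,\{b,d\},c)$ holds. But $\{a,c\}\notin\mu_T$. □

## 5 The product operator

Take finitely many positive distributions over $U$, called *factors*. In a factor a variable may have only one value, and is then called constant. The *product* samples the factors independently and gives each variable the tuple of its values. This construction is standard [5].

The product is positive. Conditional mutual information adds over the factors, so a statement holds in the product if and only if it holds in every factor. In particular, two variables are linked in $T$ if and only if some factor links them in $T$. A factor never links a variable that is constant in it.

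The *clique factor* on $Q\subseteq U$ tosses a hidden fair coin and gives each member of $Q$ a copy of it, flipped independently with probability $1/4$. All other variables are constant. Conditioning on some of the copies leaves the coin uncertain, so any two remaining copies are positively correlated. Hence two members of $Q$ are linked in every set that contains both.

Clique factors alone give many optimal models, with small state spaces. The resulting distribution also has the composition property $I(X,Z,Y)\wedge I(X,Z,W)\Rightarrow I(X,Z,WY)$, which is the setting of [4, 9].

**Lemma 5.1** *Let $n\ge2$ and $r=\lceil\log_2n\rceil$. There is a positive distribution with the composition property, with fewer than $4n$ values per variable, that has at least $(n-r)!$ optimal models.*

Proof: Set aside a set $H$ of $r$ variables. Give the other variables $x$ distinct labels $H_x\subseteq H$. Take the product of the clique factor on $U\setminus H$ and, for each $h\in H$, the clique factor on $\{h\}\cup\{x:h\in H_x\}$. Each variable has at most $2^{r+1}<4n$ values. A statement $I(X,Z,Y)$ holds if and only if none of these cliques meets both $X$ and $Y$, which gives composition.

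All $D_\theta$ have the same adjacencies, so all orderings are optimal by Lemma 2.1(i). Consider the $(n-r)!$ orderings that begin with $H$ in a fixed order. For distinct $x,y\notin H$, some $h\in H$ is adjacent to exactly one of them, say $x$. Then $h\to x\leftarrow y$ occurs if and only if $y$ precedes $x$. By (B) these orderings have distinct models. □

This is still a factor $n^{\Theta(\log n)}$ below $N(n)$. To do better we let the non-parents of a variable depend on the set of its predecessors.

## 6 The list factor

Let $v\in U$ and $C\subseteq U\setminus v$. Let $L=(W_1,\dots,W_m)$ be a list of distinct nonempty subsets of $C$. For $S\subseteq C$, let $L(S)$ be the first member of $L$ contained in $S$, or $\emptyset$ if there is none.

**Lemma 6.1** *There is a positive distribution, constant outside $C\cup\{v\}$, such that for every $T$ containing $v$ the variables linked to $v$ in $T$ are exactly those of $L(T\cap C)$.*

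We call it the *list factor* of $v$ and $L$. It runs a noisy Markov chain starting at $v$, and splits the $i$-th state of the chain into shares held by the members of $W_i$. The splitting is the usual one from secret sharing [7].

Proof: The variable $v$ holds a sign $y_0\in\{-1,1\}$. Each $c\in C$ holds a sign $x_{i,c}$ for every $i$ with $c\in W_i$. Put $y_i=\prod_{c\in W_i}x_{i,c}$. Under the uniform distribution on all signs, $y_0,\dots,y_m$ are independent and uniform. So

$$\prod_{i=1}^m\left(1+\tfrac12\,y_{i-1}y_i\right)$$

is a positive probability density with respect to the uniform distribution.

Fix $T$ containing $v$. Let $i_1<\dots<i_s$ be the indices with $W_i\subseteq T$, and put $i_0=0$. Every other $y_i$ involves a sign held outside $T$. Under the uniform distribution these $y_i$ remain independent and uniform given the signs held in $T$. The mean of $(1+\alpha xy)(1+\beta yz)$ over $y=\pm1$ is $1+\alpha\beta xz$. Averaging out the other $y_i$ therefore gives the marginal density on $T$:

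$$\prod_{t=1}^s\left(1+2^{-(i_t-i_{t-1})}\,y_{i_{t-1}}y_{i_t}\right).$$

If $s=0$, then $v$ is independent of the rest of $T$. Otherwise the conditional probability of $y_0$ given the rest of $T$ is $\frac12(1+2^{-i_1}y_0y_{i_1})$. This depends on each variable of $W_{i_1}=L(T\cap C)$ and on no other. □

We want $L(S)$ to omit about two unpredictable members of $S$. A *random list* over $C$ contains each nonempty $W\subseteq C$ independently with probability $(|W|+1)^{-3/2}$. It is sorted by decreasing size, and sets of equal size are put in uniformly random order.

**Lemma 6.2** *Let $L$ be a random list and $S\subseteq C$ a fixed set with $|S|=j\ge3$. Put $\eta_j=e^{-\sqrt j/2}$.*

*(i) For every $x\in S$ we have $\Pr[x\notin L(S)]\le 2/j+\eta_j$.*

*(ii) If $\mathcal F$ is a fixed family of sets, at most four of which have size at least $j-2$, then $\Pr[L(S)\in\mathcal F]\le4(j-1)^{-3/2}+\eta_j$.*

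Proof: If $|L(S)|<j-2$, then no subset of $S$ of size $j-2$ is in $L$. This has probability at most $\exp\big(-\binom j2(j-1)^{-3/2}\big)\le\eta_j$. So the expected size of $S\setminus L(S)$ is at most $2+j\eta_j$, and (i) follows by symmetry among the members of $S$. A given set of size at least $j-2$ is in $L$ with probability at most $(j-1)^{-3/2}$, which gives (ii). □

## 7 The construction

A list factor may also link members of $C$ to one another, and this could spoil the effect of their own lists. We avoid the problem by arranging the variables in a cycle of three classes.

Give each variable $v$ an independent uniform colour $\chi(v)\in\mathbb Z_3$, and put $C_v=\{u:\chi(u)=\chi(v)+1\}$. Given the colours, choose independent random lists $L_v$ over the sets $C_v$. Each outcome of these choices defines a positive distribution: the product of the $n$ list factors and the clique factors on the three colour classes.

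Variables of the same colour are always linked. If $b\in C_a$, then in every factor other than the list factor of $a$, at least one of $a$ and $b$ is constant. So by Lemma 6.1, for $b\in C_a$,

$$a\text{ and }b\text{ are linked in }T\iff b\in L_a(T\cap C_a). \tag{4}$$

For an ordering $\theta=(v_1,\dots,v_n)$ write $\chi_k=\chi(v_k)$ and $L_k=L_{v_k}$, and put

$$S_k=T_k\cap C_{v_k},\qquad R_k=L_k(S_k).$$

By (1) and (4), all earlier variables of colour $\chi_k$ are parents of $v_k$, and $R_k$ is the set of its parents of colour $\chi_k+1$. Let $k^-$ be the last position before $k$ with colour $\chi_k$, and $k^+$ the first position after $k$ with colour $\chi_k+1$, when these exist.

Let $K\ge6$ be a large absolute constant, and assume $n>K+1$.

**Definition 7.1** *The ordering $\theta$ is* good *if the following conditions hold.*

- *(G0) $\chi_k\equiv k\pmod 3$ for $k\le K+1$. The list $L_1$ does not contain $\{v_2\}$, and $L_3$ contains $\{v_1\}$. For $2\le k\le K$, the list $L_k$ contains $S_k\cup\{v_{k+1}\}$. For $4\le k\le K$, it contains no subset of $S_k$.*
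- *(G1) For $k>K$, the set $R_k$ differs from $R_{k^-}$ and from every initial segment of $S_k$ in the order $\theta$, including $S_k$ itself.*
- *(G2) For $k>K$, if $k^+$ exists, then $v_{k+1}$ or $v_{k^+}$ is a child of $v_k$.*

Condition (G0) fixes the beginning of the DAG. It makes $v_1$ and $v_2$ non-adjacent, and it produces the arc $v_1\to v_3$ and the path $v_2\to v_3\to\dots\to v_{K+1}$. For $4\le k\le K$ it gives $R_k=\emptyset$ and $v_{k-2}\in S_k$. For $k>K$ it ensures that $k^-$ exists and that $k^-\ge K-2\ge4$. Together with (G1) we obtain

$$R_k\ne S_k\qquad\text{for all }k\ge4. \tag{5}$$

**Lemma 7.1** *If $\theta$ is good, then $D_\theta$ has no covered arc.*

Proof: Suppose $v_i\to v_k$ is covered. Then $v_i$ is the last parent of $v_k$ in $\theta$. We have $k>3$, since $v_1$ and $v_2$ have no parents and $v_3$ has two. If $4\le k\le K$, then $i=k-1$. But $v_{k-2}$ is a parent of $v_{k-1}$ and not of $v_k$. So $k>K$, and therefore $i\ge k^-\ge4$. There are three cases.

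- $\chi_i=\chi_k$. Then $i=k^-$. The two nodes have the same parents of colour $\chi_k+1$, so $R_k=R_{k^-}$, contrary to (G1).
- $\chi_i=\chi_k+1$. Then $R_k$ consists of $v_i$ and all earlier variables of its colour. This is an initial segment of $S_k$, contrary to (G1).
- $\chi_k=\chi_i+1$. By (5) there is a variable in $S_i\setminus R_i$. It has colour $\chi_k$, so it is a parent of $v_k$. It is neither $v_i$ nor a parent of $v_i$, so the arc is not covered. □

**Lemma 7.2** *Distinct good orderings generate distinct DAGs.*

Proof: Suppose that good orderings $\theta\ne\theta'$ generate the same DAG. Let $j$ be the last position at which they differ, with $a$ in that position of $\theta$ and $b$ in that position of $\theta'$. Both orderings have the same set $T$ of first $j$ variables, and neither $a$ nor $b$ has a child in $T$. So $a$ and $b$ are non-adjacent and have different colours. By (G0), this forces $j>K+1$.

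Exchanging the roles of $\theta$ and $\theta'$ if necessary, assume $\chi(a)=\chi(b)+1$. Let $k<j$ be the position of $b$ in $\theta$. Then $k^+$ exists and $k^+\le j$. So $b$ has a child in $T$, by (G2) if $k>K$ and by (G0) if $k\le K$. This is a contradiction. □

**Lemma 7.3** *If $K$ is large enough, there is a $c>0$, independent of $n$, such that each fixed ordering is good with probability at least $c/n^2$.*

Proof: *The colours.* Condition on the colours prescribed by (G0), which have probability $3^{-K-1}$. For $K<k<n$ let $z_k=1$ if $\chi_{k+1}=\chi_k+1$, and $z_k=0$ otherwise. Put $z_n=0$. Call the colouring *regular* if each colour occurs at least $k/3-k^{2/3}$ times in $T_k$ for every $k>K$, and

$$\sum_{k>K}\frac{z_k}k\le\frac13\ln n+1. \tag{6}$$

The expected number of occurrences of a colour in $T_k$ is at least $k/3-1$. By Hoeffding's inequality, the first requirement fails with probability at most $3\sum_{k>K}\exp(-2(k^{2/3}-1)^2/k)$. The $z_k$ with $k<n$ are independent with mean $1/3$. So the sum in (6) has mean at most $\frac13\ln n$ and variance at most $1/K$, and by Chebyshev's inequality (6) fails with probability at most $1/K$. For large $K$ the colouring is thus regular with probability at least $1/2$. Fix a regular colouring.

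*The first $K$ lists.* The rest of (G0) prescribes the presence or absence of a bounded number of sets in $L_1,\dots,L_K$, and no set is prescribed twice for the same list. Its probability is positive and depends only on $K$. Fix lists that satisfy it.

*The remaining lists.* For $k>K$ let $E_k$ be the event that $k^+$ exists and $v_{k^+}\notin L_k(S_k\cup\{v_{k^+}\})$. By (4), this says that $v_{k^+}$ is not a child of $v_k$. Let $F_k$ be the event that at least one of the following occurs:

(a) condition (G1) fails at $k$;

(b) $z_k=1$ and $E_k$ occurs;

(c) $k-1>K$, $E_{k-1}$ occurs, and $v_{k-1}\in S_k\setminus R_k$.

The event $F_k$ is determined by $L_1,\dots,L_k$. Suppose (G2) fails at $k$. Then $E_k$ occurs and $\chi_{k+1}\neq\chi_k$. If $\chi_{k+1}=\chi_k+1$ we have (b) at $k$, and if $\chi_{k+1}=\chi_k-1$ we have (c) at $k+1$. So $\theta$ is good if no $F_k$ occurs.

By regularity, $|S_k|\ge k/3-k^{2/3}$. For any values of $L_1,\dots,L_{k-1}$, Lemma 6.2 gives the following bounds over the choice of $L_k$, with absolute constants in the $O$-terms:

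$$\Pr[\text{(a)}]=O(k^{-3/2}),\qquad \Pr[E_k]\le\frac6k+O(k^{-4/3}),\qquad \Pr[v_{k-1}\in S_k\setminus R_k]=O(1/k). \tag{7}$$

For the first bound, $\mathcal F$ consists of $R_{k^-}$ and the initial segments of $S_k$. Only three of those segments have size at least $|S_k|-2$. It follows from (7) that $F_k$ has probability $O(1/k)$ given the earlier lists, and this is at most $1/2$ when $K$ is large.

Let $G_k$ be the event that none of $F_{K+1},\dots,F_k$ occurs, with $G_K$ the certain event. For $k-1>K$,

$$\Pr[E_{k-1}\mid G_{k-1}]\le\frac{\Pr[E_{k-1}\mid G_{k-2}]}{\Pr[G_{k-1}\mid G_{k-2}]}=O(1/k).$$

By the last bound in (7), event (c) therefore has probability $O(k^{-2})$ given $G_{k-1}$. Hence

$$p_k:=\Pr[F_k\mid G_{k-1}]\le\frac{6z_k}k+O(k^{-4/3}).$$

For $p\le1/2$ we have $1-p\ge e^{-p-p^2}$. With (6) this yields

$$\Pr[G_n]=\prod_{k>K}(1-p_k)\ge\exp\Big(-6\sum_{k>K}\frac{z_k}k-O(1)\Big)\ge e^{-O(1)}\,n^{-2}.$$

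Multiplying by the constant probabilities of the first two stages proves the lemma. □

**Theorem 7.4** *There is a constant $c>0$ such that for every $n$, some positive distribution on $n$ variables has at least $c\,n!/n^2$ optimal models.*

Proof: Let $n>K+1$. By Lemma 7.3 the expected number of good orderings is at least $c\,n!/n^2$, so some choice of colours and lists has that many. By Lemmas 7.1 and 7.2, their DAGs are distinct and have no covered arcs. By Lemma 2.1(ii), their models are optimal and distinct. Since $\mathrm{opt}(M)\ge1$ always holds, the finitely many smaller $n$ are covered by decreasing $c$. □

For large $n$, start this distribution at a uniformly random ordering. With probability at least $c/n^2$ the ordering is good. A search that loses no independency then cannot change the DAG at all, and no two good starting points give the same answer.

## 8 Conclusion

A graphoid on $n$ variables has at most $N(n)\sim0.581\ldots\cdot n!/n^{1/4}$ optimal models. For $n\ge3$ this number is attained exactly by the matching models, which generalize Bouckaert's soccer example. For positive distributions the maximum lies between $c\,n!/n^2$ and $N(n)$. So optimizing the ordering always reduces the $n!$ starting points by a factor of order at least $n^{1/4}$, and it may reduce them by no more than a factor of order $n^2$.

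We have not determined the exact exponent for positive distributions. By Theorem 4.1, any improvement of the upper bound must use properties beyond the graphoid rules, such as the identity in Lemma 4.2. Also, the variables in Theorem 7.4 have very many values, and those in Lemma 5.1 have $O(n)$. We leave the corresponding maximum for binary variables open.
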